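\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Donsker Theorem for L\'evy Measures from Highs, Lows and Closes: One-Sided Processes of Finite Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L_t=ct-S_t$, where $c>0$ is unknown and $S$ is a driftless subordinator with arbitrarily small jumps. Suppose that the highest, the lowest and the closing value of $L$ are recorded in each of $n$ periods of fixed length. We construct an estimator $\hat N_n$ of the tail function $N$ of the L\'evy measure such that $\sqrt n(\hat N_n-N)$ converges to a Gaussian process, uniformly on $[\zeta,\infty)$ for given $\zeta>0$, and we show that the bootstrap is consistent. The result needs no moments, no density and no bound on the decay of the characteristic function. It thus covers all Gamma, inverse Gaussian and stable subordinators. If one of the two extremes is withheld, no rate of convergence is attainable over the same class. The proof rests on an exact identity between the range at a fixed time and the derivative of a scale function. The identity also holds for spectrally negative processes of infinite variation, with or without Gaussian part, and gives a Donsker theorem for that derivative on compact subsets of $(0,\infty)$.

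\medskip
\noindent\textit{MSC 2020 subject classification}: Primary: 62M05; Secondary: 60F17, 60G51, 62G15.

\noindent\textit{Key words and phrases: uniform central limit theorem, jump measure, low-frequency observations, range, scale function, principal eigenvalue.}
\end{abstract}

\section{Introduction}

Donsker's theorem asks nothing of the law to which it is applied. Whether a distribution function $F$ is smooth, singular or heavy-tailed, the empirical process $\sqrt n(F_n-F)$ has a Gaussian limit in the supremum norm. One would like to have such a theorem for the tail function $N$ of the jump measure $\nu$ of a L\'evy process that is recorded only once per period, the length $\Delta$ of a period being fixed.

Nickl and Rei\ss\ (2012) obtained a Donsker theorem for $N$ from the increments of the process. They assume $2+\eps$ moments, a L\'evy density of some regularity, and a characteristic function that decays, roughly, more slowly than $|u|^{-1/2}$. The last condition confines the result to Blumenthal--Getoor index zero, and for a Gamma process with shape parameter $\alpha$ it reads $\alpha\Delta<1/2$. They explain that this threshold belongs to the statistical problem and not to their method. They also show that a single atom of $\nu$ can make the asymptotic variance infinite.

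The record of a period often contains two more numbers than the increment, namely the highest and the lowest value. We show that these remove all three restrictions for the basic model of risk and storage theory, $L_t=ct-S_t$ with $c>0$ and $S$ a driftless subordinator. If $S$ has arbitrarily small jumps, so in particular whenever $\nu$ is infinite, then a Donsker theorem for $N$ holds on $[\zeta,\infty)$ for every $\zeta>0$ and every $\Delta$ (Theorem \ref{main}). Nothing else is assumed about $\nu$. Both extremes are needed: with only one of them, no estimator of $N(t)$ has a rate of convergence throughout this class (Proposition \ref{lower}). Our theorem does not contain that of Nickl and Rei\ss, who allow jumps of both signs and use fewer data.

\medskip

Functional limit theorems for L\'evy measures at fixed $\Delta$ begin with the decompounding problem of Buchmann and Gr\"ubel (2003), where $\nu$ is finite. Coca (2018) treats that case with unknown drift and intensity. Neumann and Rei\ss\ (2009) relate the rates attainable from increments to the decay of the characteristic function, and Trabs (2015) proves that the estimator of Nickl and Rei\ss\ is efficient. Processes of higher activity are covered by Nickl, Rei\ss, S\"ohl and Trabs (2016), but under the condition $\Delta\to0$. Irie and Shimizu (2024) estimate scale functions, also with $\Delta\to0$ and with the large jumps observed. Highs and lows have long been used for estimating volatility, see Rogers and Satchell (1991) and, in the presence of jumps, Christensen and Podolskij (2012). There they reduce the variance of an estimator by a constant factor. In the present problem they change the rate. We know of no earlier $\sqrt n$-limit theorem for $N$ at fixed $\Delta$ that admits a positive Blumenthal--Getoor index.

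\medskip

The reason for the gain is simple. Because of its drift, $L$ spends a positive amount of time at its running maximum. If it jumps from there to a new minimum and afterwards stays between these two levels, then the range $R$ of the period \emph{equals} the size of the jump. The law of $R$ therefore contains a weighted copy of $\nu$ that has not been smoothed by the small jumps. The difficulty is that we cannot tell in which periods this happens, and that the weight depends on all of $\nu$. Moreover, fluctuation theory describes extremes at exponential times, whereas ours are taken at a fixed time.

We get round this by killing the process outside an interval of length $r$. Highs, lows and closes determine the transition operator of the killed process at time $\Delta$. Its principal eigenfunction is a scale function (Bertoin 1997). Differentiating the eigenvalue in $r$, in the manner of Hadamard's variational formula, gives
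\begin{equation}\label{intro}
-\Delta e^{\Delta q}\,\partial_+W^{(q)}(r)=\E\big[W^{(q)}(J)\,W^{(q)}(r-I);\,R\le r\big].
\end{equation}
Here $q$ is the largest real zero of $q\mapsto W^{(q)}(r)$, and $I$ and $J$ are the distances of the opening and the closing value from the low. Thus the \emph{derivative} of the scale function is the expectation of a bounded function of the data. Passing from this derivative to $N$ is a deconvolution with a measure that has an atom at zero, and this problem is well-posed. A second identity, which expresses that a generator commutes with its semigroup, gives uniformity up to infinity. Commutation relations and eigenpairs have been used in low-frequency inference for Markov processes by Hansen and Scheinkman (1995) and by Gobet, Hoffmann and Rei\ss\ (2004).

Section \ref{setting} defines the estimator and states the results. Section \ref{disc} discusses the conditions, gives examples and lists what remains open. All proofs are in Section \ref{proofs}.

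\section{The Setting and Main Results}\label{setting}

Let $L$ be a spectrally negative L\'evy process: it has no positive jumps and its paths are not monotone. The spectrally positive case follows by a change of sign. We write $\nu$ for the L\'evy measure of $-L$ and put
\[
N(t)=\nu((t,\infty)),\quad t>0,\qquad\qquad \psi(z)=\log\E e^{zL_1},\quad z\ge0 .
\]
The process has finite variation if and only if $L_t=ct-S_t$ with $c>0$ and a driftless subordinator $S$.

\begin{assumption}\label{ass}
Either $L$ has a Gaussian component, or $\nu((0,\eps))>0$ for every $\eps>0$.
\end{assumption}

Define
\[
M_t=\sup_{s\le t}L_s,\qquad I_t=-\inf_{s\le t}L_s,\qquad J_t=L_t+I_t,\qquad R_t=M_t+I_t .
\]
We omit the index when $t=\Delta$, and we write $X=L_\Delta=J-I$. Observing the high, the low and the close in each period $[(k-1)\Delta,k\Delta]$, $k\le n$, amounts to observing $n$ independent copies of $(I,J,R)$. Their law $P$ and their empirical measure $P_n$ live on the cone $\{0\le I\le R,\ 0\le J\le R\}$. We abbreviate $Q[f;B]=\int_Bf\,dQ$.

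Functions on $[0,\infty)$ are extended by zero to the left, so that $dg$ has an atom $g(0)$ at the origin. Next to the ordinary convolution $f*g$ we use
\[
f\star g(x)=\int_{[0,x]}f(x-y)\,dg(y),\qquad \cR_Q[f,g](r)=Q\big[f(J)\,g(r-I);\,R\le r\big].
\]
For $q\ge0$ the scale function $W^{(q)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi-q)$. It extends to an entire function of $q$, and for all $p,q\in\mathbb C$
\begin{equation}\label{res}
W^{(q)}=\sum_{j\ge0}(q-p)^j\,(W^{(p)})^{*(j+1)},\qquad W^{(q)}-W^{(p)}=(q-p)\,W^{(q)}*W^{(p)} .
\end{equation}
Let $W=W^{(0)}$, and let $w^{(q)}$ be the right derivative of $W^{(q)}$ on $(0,\infty)$. The identification rests on the following precise form of \eqref{intro}.

\begin{theorem}\label{ident}
Let $L$ be spectrally negative and satisfy Assumption \ref{ass}. For every $r>0$ the function $q\mapsto W^{(q)}(r)$ has a largest real zero $q_r$, and for every $\Delta>0$
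\[
-\Delta e^{\Delta q_r}\,w^{(q_r)}(r)=\cR_P\big[W^{(q_r)},W^{(q_r)}\big](r).
\]
\end{theorem}

The estimator is built in four steps. If some step is not defined, the estimator is set to zero. This will happen with probability tending to zero.

\medskip\noindent\textit{Step 1: the scale functions.}
Fix $\theta>0$ with $p:=\psi(\theta)>0$ and put $V=W^{(p)}$. Under the Esscher transform with parameter $\theta$, the variable $I_\infty$ has distribution function
\begin{equation}\label{esscher}
F(x)=\psi'(\theta)e^{-\theta x}V(x).
\end{equation}
Accordingly, let $p_n=\Delta^{-1}\log P_n[e^{\theta X}]$ and $Q_n=e^{\theta X-\Delta p_n}P_n$. Let $F_n$ be the distribution function of
\begin{equation}\label{Y}
Y=\sup_{j\ge1}\big(I^{(j)}-X^{(1)}-\dots-X^{(j-1)}\big),
\end{equation}
where the pairs $(I^{(j)},X^{(j)})$ are drawn independently from $Q_n$. This is a plug-in estimator of the kind studied for queues by Pitts (1994). Put
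\[
V_n(x)=\frac{\Delta\,e^{\theta x}F_n(x)}{Q_n[X]},\qquad W_n^{(q)}=\sum_{j\ge0}(q-p_n)^j\,V_n^{*(j+1)} .
\]

\noindent\textit{Step 2: their derivatives.}
By \eqref{res} we have $w^{(q)}-w^{(z)}=(q-z)W^{(q)}\star W^{(z)}$. Let $q_{n,r}$ be the largest real zero of $q\mapsto W_n^{(q)}(r)$. Theorem \ref{ident} suggests the estimator $w_n^{(q)}(r)=H_n(q,q_{n,r};r)$, where
\begin{equation}\label{Hn}
H_n(q,z;\cdot)=(q-z)\,W_n^{(q)}\star W_n^{(z)}-\Delta^{-1}e^{-\Delta z}\,\cR_{P_n}\big[W_n^{(z)},W_n^{(z)}\big].
\end{equation}

For the remaining steps let $L$ have finite variation. Then $V(0)=1/c$, and a comparison of Laplace transforms shows that
\begin{equation}\label{lambda}
\lambda(dx)=c\,\delta_0(dx)-(N(x)+p)\,dx
\end{equation}
is the convolution inverse of $dV$ on $[0,\infty)$. Put $\Lambda(x)=\lambda([0,x])$. Given $\zeta>0$, fix $\delta\in(0,\zeta/3]$, $T>2\zeta$ and $a>0$ such that, with $\chi(x)=(x-a)_+^2$,
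\begin{equation}\label{const}
V(\delta)<2V(0),\qquad TV(0)>\Delta,\qquad P[\chi(J);I=0]>P[\chi(J);I>0].
\end{equation}
The first two conditions hold for small $\delta$ and large $T$. The third holds for $a$ slightly below $c\Delta$ (Lemma \ref{lema}). Since $J\le c\Delta<T$, we may and do set all functions of $J$ in Step 4 to zero on $[T,\infty)$.

\medskip\noindent\textit{Step 3: the function $N$ on $[\zeta,T)$.}
Put $U_n=V_n(\cdot\wedge\delta)$ and $v_n=w_n^{(p_n)}\one_{[\delta,T)}$. Let $\log\tilde U_n$ be the least concave majorant of $\log U_n$ on $[0,\delta]$, continued as a constant beyond $\delta$. In the convolution algebra of finite signed measures on $[0,T)$, with the product written as juxtaposition, define
\[
\hat\pi_n=dU_n+v_n\,dx,\qquad\tilde\pi_n=d\tilde U_n+v_n\,dx,\qquad
\tilde\lambda_n=\tilde\pi_n^{-1},\qquad\hat\lambda_n=2\tilde\lambda_n-\tilde\lambda_n^2\hat\pi_n .
\]
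So $\hat\lambda_n$ results from one Newton step towards the inverse of $\hat\pi_n$. On $[\zeta,T)$ it has a right-continuous density, and we define $\hat N_n$ by equating this density to $-(\hat N_n+p_n)$. We also put $\Lambda_n(x)=\hat\lambda_n([0,x])$.

\medskip\noindent\textit{Step 4: the function $N$ on $[T,\infty)$.}
Let $k_n=v_n\star\Lambda_n$ on $[0,T)$ and $m_n=P_n[\chi(J);I=0]$, and let $P_n^+$ be the restriction of $P_n$ to $\{I>0\}$. Continue first $k_n$ and then $\hat N_n$ to $r\ge T$ as the bounded solutions of
\begin{gather}
m_nk_n(r)+\cR_{P_n^+}[\chi,k_n](r)=\frac{V_n(\delta)}{V_n(0)}\,P_n[\chi'(J);I=0]-\cR_{P_n}[\chi'\star\Lambda_n,U_n](r),\label{eqk}\\
\int_{[0,\delta]}\big(\hat N_n(r-y)+p_n\big)\,dV_n(y)=k_n(r).\label{eqN}
\end{gather}
The conditions \eqref{const} will make both equations contractions.

\medskip

The construction has no bandwidth, and the constants $\theta,\delta,T,a$ require no prior knowledge. Choose them in this order, each as the first element of a fixed enumeration of the permitted rationals for which the empirical version of its inequality holds with margin $n^{-1/4}$. For $\theta$ this inequality is $P[e^{\theta X}]>1$. All quantities in the inequalities are estimated at rate $n^{-1/2}$, in the case of $V$ by Theorem \ref{scale} below. Hence one fixed admissible quadruple is selected with probability tending to one, and the following results hold for the data-driven choice as well.

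Convergence in law in the space $\ell^\infty(B)$ of bounded functions on $B$, written $\to^{\mathcal L}$, is understood as in van der Vaart and Wellner (1996).

\begin{theorem}\label{main}
Let $L_t=ct-S_t$, where $c>0$ and $S$ is a driftless subordinator whose L\'evy measure satisfies $\nu((0,\eps))>0$ for all $\eps>0$. Then for all $\Delta>0$ and $\zeta>0$, as $n\to\infty$,
\[
\sqrt n\,(\hat N_n-N)\to^{\mathcal L}\G\quad\text{in }\ell^\infty([\zeta,\infty)),
\]
where $\G$ is a tight centred Gaussian random variable with $\E\,\G(t)^2\ge N(t)/\Delta$.
\end{theorem}

The limit is the image of a $P$-Brownian bridge under a bounded linear map that is obtained in the proof. Its covariance need not be computed for inference. Let $\hat N_n^*$ be the estimator evaluated, with the same constants, at a bootstrap sample of the $n$ periods.

\begin{corollary}\label{boot}
Under the conditions of Theorem \ref{main}, the conditional law of $\sqrt n(\hat N_n^*-\hat N_n)$ given the data converges weakly to the law of $\G$, in outer probability. If $N(\zeta)>0$, $\alpha\in(0,1)$, and $b_n$ is the conditional $(1-\alpha)$-quantile of $\sup_{t\ge\zeta}|\hat N_n^*(t)-\hat N_n(t)|$, then
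\[
\Pr\big(|\hat N_n(t)-N(t)|\le b_n\text{ for all }t\ge\zeta\big)\to1-\alpha .
\]
\end{corollary}

Steps 1 and 2 do not use finite variation, and they give a result of their own.

\begin{theorem}\label{scale}
Let $L$ be spectrally negative and satisfy Assumption \ref{ass}. For all $\Delta>0$, $q\ge0$ and $0<\delta<T<\infty$, the pair $\sqrt n\,(W_n^{(q)}-W^{(q)},\,w_n^{(q)}-w^{(q)})$ converges in law in $\ell^\infty([0,T])\times\ell^\infty([\delta,T])$ to a tight centred Gaussian random variable.
\end{theorem}

\section{Discussion}\label{disc}

\subsection{The conditions}

Among spectrally negative processes, Assumption \ref{ass} excludes only compound Poisson processes with drift whose jump sizes are bounded away from zero. Such a process cannot stay in a short interval for long, so that there is no eigenvalue to work with. These processes belong to the classical decompounding problem. It is essential that the drift opposes the jumps, because the extremes of a monotone path are its endpoints.

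The next result shows that the observations cannot be reduced. It applies in particular to estimators that use the increments alone.

\begin{proposition}\label{lower}
Fix $c,\Delta,t>0$, a positive sequence $a_n\to\infty$, and an infinite, absolutely continuous L\'evy measure $\nu_0$ of a subordinator. Let $T_n$ be an estimator based on $n$ copies of $(I,X)$ only, or on $n$ copies of $(M,X)$ only. Then there is an integrable $g\ge0$ on $(0,\infty)$ such that, for $L_s=cs-S_s$ with $\nu=\nu_0+g\,dx$, the sequence $a_n(T_n-N(t))$ is not bounded in probability.
\end{proposition}

\subsection{Examples}

In the first three examples $L_t=ct-S_t$ with any $c>0$.

\begin{description}
\item[Gamma processes.] For $\nu(dx)=\alpha x^{-1}e^{-\beta x}dx$, Theorem \ref{main} holds for all values of $\alpha\Delta$. The threshold $1/2$ has disappeared.

\item[Gamma plus Poisson process.] Nickl and Rei\ss\ (2012) add an atom at $1$ to the Gamma L\'evy measure and find that their asymptotic variance becomes infinite at the integers. Theorem \ref{main} gives uniform convergence across these points, including the discontinuity of $N$ at $1$. It applies equally when $\nu$ has a dense set of atoms at unknown positions, or is singular continuous.

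\item[Stable and inverse Gaussian subordinators.] Let $\nu(dx)=\alpha x^{-1-\rho}e^{-\beta x}dx$ with $0<\rho<1$ and $\beta\ge0$. The characteristic function decays faster than any power, so that estimation from increments is severely ill-posed. For $\beta=0$ the mean is infinite as well. Theorem \ref{main} covers all these cases.

\item[Processes of infinite variation.] Here Assumption \ref{ass} always holds. By Theorem \ref{scale}, the ratio $w^{(0)}/W$ is estimable at rate $n^{-1/2}$ on compact subsets of $(0,\infty)$. This ratio is the tail function of the intensity of drawdown depths, see \eqref{exc}. The same rate is obtained for $W^{(q)}(x)/w^{(q)}(b)$, the expected discounted dividends under a barrier at $b>0$ with initial capital $x\le b$.
\end{description}

\subsection{Extensions and perspectives}

We have not proved a limit theorem for $N$ itself under infinite variation. In that case $V(0)=0$, and the inversion in Step 3 is no longer bounded. Jumps of both signs are not covered either. The killed transition operators can still be estimated then, but no scale function links their eigenfunctions to $\nu$.

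We also make no claim of efficiency. The bound $N(t)/\Delta$ in Theorem \ref{main} is the variance obtained by counting jumps along the whole path. The law $P$ satisfies many constraints that our estimator ignores, for instance the symmetry \eqref{dual}. The exact information bound for highs, lows and closes is an open problem.

\section{Proofs}\label{proofs}

We use the following standard facts. They can be found, together with \eqref{res} and \eqref{esscher}, in Bertoin (1996, Chapter VII), Kyprianou (2014) and Kuznetsov, Kyprianou and Rivero (2012). Time reversal gives, for each $t$,
\begin{equation}\label{dual}
(I_t,J_t,R_t)\overset{d}{=}(M_t-L_t,M_t,R_t).
\end{equation}
The variable $M_t$ has all exponential moments, and $0$ is regular for $(0,\infty)$. Under finite variation, $0$ is irregular for $(-\infty,0)$ and $M_t=c\int_0^t\one\{M_s=L_s\}\,ds$.

Let $\tau$ be the first exit time from $[0,r]$, and let $E_r$ be the event that the exit is upwards. For $q\ge0$ and a starting point $x\in[0,r]$,
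\begin{equation}\label{exit}
\E_x[e^{-q\tau};E_r]=W^{(q)}(x)/W^{(q)}(r).
\end{equation}
Let $\mathfrak n$ be the measure of the excursions of $M_t-L_t$ from zero, with lifetime $\ell$ and height $h>0$. Applying the exponential formula to the left-hand side of \eqref{exit} gives, for $0<x<r$ and $q\ge0$,
\begin{equation}\label{exc}
\log\frac{W^{(q)}(r)}{W^{(q)}(x)}=\int_x^r\Big(qW(0)+\mathfrak n\big[1-e^{-q\ell}\one\{h\le y\}\big]\Big)dy .
\end{equation}
In particular $W^{(q)}$ is increasing and log-concave for $q\ge0$. Assumption \ref{ass} implies
\begin{equation}\label{small}
\mathfrak n(h\le y)>0\qquad\text{for all }y>0 .
\end{equation}
Indeed, if $\nu$ is infinite or $L$ has a Gaussian part, then $\mathfrak n$ is infinite while $\mathfrak n(h>y)<\infty$. Otherwise an excursion may consist of one small jump followed by drift.

\subsection{The range identity}

The first lemma is due to Bertoin (1997) for absolutely continuous transition laws. We give a proof that does not need this hypothesis.

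\begin{lemma}\label{eig}
Under Assumption \ref{ass}, the largest real zero $q_r$ exists and is continuous in $r>0$. The function $f_r=W^{(q_r)}\one_{[0,r]}$ is positive on $(0,r)$, so that $\partial_qW^{(q)}(r)|_{q=q_r}=f_r*f_r(r)>0$. For all $t>0$ and $x\in\R$,
\begin{equation}\label{eigen}
\E\big[f_r(x+L_t);\,I_t\le x\le r-M_t\big]=e^{tq_r}f_r(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $q_r\in[-\infty,0)$ be the supremum of the real zeros. For $0<x<r$ the left-hand side of \eqref{exit} is the Laplace transform of a nonzero positive measure. By Landau's theorem its abscissa of convergence is a singular point, so \eqref{exit} holds whenever $\operatorname{Re}q>q_r$. Hence $W^{(q)}(x)>0$ for real $q>q_r$, which means $q_x\le q_r$.

The series \eqref{res} gives
\begin{equation}\label{type}
|W^{(q)}(x)-W(x)|\le W(x)\big(e^{|q|xW(x)}-1\big),
\end{equation}
so that $W^{(q)}(x)\ne0$ for small $x>0$. Suppose that $q_r=-\infty$, and let $y\le r$. Then \eqref{exit}, with $y$ in place of $r$, holds on all of $\mathbb C$. A complex zero of $q\mapsto W^{(q)}(y)$ would force $W^{(q)}=0$ on $(0,y)$, which is impossible. So this entire function has no zeros. It is of exponential type by \eqref{type}, and therefore $\log W^{(q)}(y)$ is affine in $q$. But by \eqref{small} the right-hand side of \eqref{exc} is strictly concave in $q$. Thus $q_r$ is finite.

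For $x\in[0,r]$ let $B$ be the event that the path stays in $[0,r]$ during $[0,t]$. For $q\ge0$, the Markov property and \eqref{exit} give
\[
W^{(q)}(x)=W^{(q)}(r)\,\E_x[e^{-q\tau};E_r\setminus B]+e^{-qt}\,\E_x[W^{(q)}(L_t);B].
\]
Since $\tau\le t$ outside $B$, all terms are entire in $q$. At $q=q_r$ we obtain \eqref{eigen}. For $x\notin[0,r]$ both sides of \eqref{eigen} vanish.

Now let $x$ be the smallest positive zero of $W^{(q_r)}$, and suppose that $x<r$. Then $q_r\le q_x\le q_y\le q_r$ for $y\in[x,r]$, so $f_r$ vanishes on $[x,r]$. By \eqref{eigen}, the process started at $x$ spends no time in $(0,x)$ before $\tau$. On the other hand, \eqref{small} provides $\eta>0$ with $\mathfrak n(\eta<h\le x/2)>0$. With positive probability such an excursion starts below the level $(x+\eta)\wedge r$ and precedes all excursions higher than $x/2$. It then spends positive time in $(0,x)$, a contradiction. So $f_r>0$ on $(0,r)$, and the formula for $\partial_qW^{(q)}(r)$ follows from \eqref{res}.

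Finally, $W^{(q)}(r)$ is jointly continuous. The limit of $q_s$ as $s\downarrow r$ is therefore a zero at $r$, and so equals $q_r$. The sign change at $q_r$ persists for $s$ near $r$, which gives left continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
For $r\le u\le s$ put
\[
B(u)=\E\int f_s(s-x)\,f_r(x+X)\,\one\{I\le x\le u-M\}\,dx .
\]
By \eqref{eigen}, $B(r)=e^{\Delta q_r}f_s*f_r(s)$. The substitution $z=s-x-X$, followed by \eqref{dual} and \eqref{eigen}, gives
\[
B(s)=\int f_r(s-z)\,\E\big[f_s(z+X);\,M-X\le z\le s-J\big]\,dz=e^{\Delta q_s}f_s*f_r(s).
\]
Substituting $x=u-M$ in $B(s)-B(r)$, we find
\[
(e^{\Delta q_s}-e^{\Delta q_r})\,f_s*f_r(s)=\int_r^s\E\big[f_s(s-u+M)\,f_r(u-M+X);\,R\le u\big]\,du .
\]
Divide by $s-r$ and let $s\downarrow r$. The function $f_r$ is continuous on $[0,\infty)$ because $f_r(r)=0$. By bounded convergence the right-hand side tends to $\E[f_r(M)f_r(r-M+X);R\le r]$, which equals $\cR_P[W^{(q_r)},W^{(q_r)}](r)$ by \eqref{dual}. For the left-hand side, \eqref{res} and $W^{(q_s)}(s)=W^{(q_r)}(r)=0$ yield
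\[
(q_s-q_r)\,W^{(q_s)}*W^{(q_r)}(s)=-\big(W^{(q_r)}(s)-W^{(q_r)}(r)\big).
\]
Both this convolution and $f_s*f_r(s)$ tend to $f_r*f_r(r)>0$. Hence the left-hand side tends to $-\Delta e^{\Delta q_r}w^{(q_r)}(r)$.
\end{proof}

\subsection{Reduction to a differentiability statement}\label{red}

Let $\cH$ consist of the functions $e^{\theta X}$, $Xe^{\theta X}$ and $e^{\theta J}$, the indicators $\one\{J\ge x,\,I\le y,\,R\le r\}$ with $x,y\in\R$ and $r\le\infty$, and the functions
\[
h_{x,y}=e^{\theta(x-y+X)}\,\one\{\max(I,y-X)>x\},\qquad x,y\ge0 .
\]
Distinguishing the cases $I>x$ and $y-X>x$ shows that $h_{x,y}\le e^{\theta J}$. So $\cH$ is a finite union of pointwise measurable VC-subgraph classes, and a multiple of $e^{2\theta J}$ is a square-integrable envelope. Hence $\cH$ is $P$-Donsker (van der Vaart and Wellner 1996, Theorems 2.5.2 and 2.6.7).

Steps 1--4 make sense with $P_n$ replaced by any probability measure on the cone that integrates $e^{2\theta J}$. Until the end of Section \ref{tail}, $P_n$ denotes a \emph{deterministic} sequence of such measures for which
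\begin{equation}\label{seq}
\xi_n=(P_n-P)/\eps_n\quad\text{converges in }\ell^\infty(\cH)\text{ for some }\eps_n\to0,\ \eps_n>0 .
\end{equation}
All assertions are meant for large $n$. A symbol without the index $n$ denotes the same object computed from $P$. Let $BV$ be the space of right-continuous, possibly complex functions that vanish on $(-\infty,0)$ and satisfy $\|f\|_{BV}=|df|([0,\infty))<\infty$.

\begin{definition}
A sequence $f_n\in BV$, computed from $P_n$, is \emph{regular} if $\sup_n\|f_n\|_{BV}<\infty$ and
\[
\|f_n-f-\Psi(P_n-P)\|_\infty=o(\eps_n),
\]
where $\Psi$ is a linear map that does not depend on the sequence \eqref{seq} and satisfies $\|\Psi\xi\|_\infty\le C\|\xi\|_\cH$. It is regular \emph{on an interval} $[s,t)$ if $f_n\one_{[s,t)}$ is regular. Numbers are treated as constant functions on $[0,\infty)$.
\end{definition}

The next lemma uses the approximation argument familiar from Gill (1989).

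\begin{lemma}\label{calc}
Let $f_n$ and $g_n$ be regular, and let $u_n$ be bounded in $BV$.
\begin{enumerate}
\item The functions $(f_n-f)\star u_n$, $\cR_{P_n-P}[f_n,u_n]$ and $\cR_{P_n-P}[u_n,f_n]$ are uniformly $O(\eps_n)$. They are uniformly $o(\eps_n)$ if $\|u_n\|_\infty\to0$.
\item The sequences $f_ng_n$, $f_n\star g_n$ and $\cR_{P_n}[f_n,g_n]$ are regular.
\end{enumerate}
The same holds on $[0,T)$, and with the measures restricted to $\{I>0\}$. If the hypotheses hold uniformly in a parameter, then so do the conclusions.
\end{lemma}

\begin{proof}
The product $\star$ is commutative, with $\|f\star g\|_\infty\le\|f\|_\infty\|g\|_{BV}$ and $\|f\star g\|_{BV}\le\|f\|_{BV}\|g\|_{BV}$. Moreover
\[
f(J)g(r-I)\one\{R\le r\}=\iint\one\{J\ge x,\ I\le r-y,\ R\le r\}\,df(x)\,dg(y),
\]
and the indicator is nondecreasing and right-continuous in $r$. Therefore
\[
\|\cR_{P_n}[f,g]\|_{BV}\le\|f\|_{BV}\|g\|_{BV},\qquad\|\cR_\xi[f,g]\|_\infty\le\|\xi\|_\cH\|f\|_{BV}\|g\|_{BV}.
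\]
This gives the $O$-bounds in (a) and the variation bounds in (b). The sequence $a_n=(f_n-f)/\eps_n$ is uniformly Cauchy. For each fixed $j$,
\begin{align*}
\|a_n\star u_n\|_\infty&\le C\|a_n-a_j\|_\infty+\|a_j\|_{BV}\|u_n\|_\infty,\\
\|\cR_{\xi_n}[f_n,u_n]\|_\infty&\le C\|\xi_n-\xi_j\|_\cH+C\|\xi_j\|_{TV}\|u_n\|_\infty,
\end{align*}
and likewise with the arguments of $\cR$ exchanged. Letting first $n$ and then $j$ tend to infinity completes (a). For (b), expand the multilinear expressions around $(P,f,g)$. The terms with one difference have the required form. Those with several differences are $O(\eps_n^2)$ or are covered by (a).

The values of all these functions on $[0,T)$ depend only on the values of their arguments on $[0,T)$. Restriction to $\{I>0\}$ replaces each nonzero indicator by a difference of two indicators in $\cH$.
\end{proof}

\subsection{The scale functions and their derivatives}

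\begin{lemma}\label{lemW}
The numbers $p_n$ are regular. For every $T$, the functions $V_n$ and $W_n^{(q)}$ are regular on $[0,T)$, uniformly for $q$ in compact subsets of $\mathbb C$.
\end{lemma}

\begin{proof}
The numbers $p_n$ and $Q_n[X]$ are smooth functions of $P_n[e^{\theta X}]$ and $P_n[Xe^{\theta X}]$, with limits $p>0$ and $\Delta\psi'(\theta)>0$. When $P_n=P$, the variable \eqref{Y} is $I_\infty$ under the Esscher transform, so that $F_n=F$. Bounding the supremum in \eqref{Y} by a sum gives
\begin{equation}\label{mom}
\int e^{\theta y}\,dF_n(y)\le\sum_{j\ge1}Q_n[e^{\theta I}]\,Q_n[e^{-\theta X}]^{j-1}=P_n[e^{\theta J}]\sum_{j\ge1}e^{-j\Delta p_n}\le C .
\end{equation}
In particular $d_n(x)=e^{\theta x}(F(x)-F_n(x))$ is bounded. Splitting off the first term in \eqref{Y}, we obtain for $x\ge0$
\[
e^{\theta x}(1-F_n(x))=e^{-\Delta p_n}\int P_n[h_{x,y}]\,e^{\theta y}\,dF_n(y).
\]
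Directly from the definition of $h_{x,y}$,
\begin{equation}\label{hid}
\int h_{x,y}\,e^{\theta y}\,d(F_n-F)(y)=\one\{I\le x\}\,d_n(x+X).
\end{equation}
The signed measures $\eta_n=(e^{-\Delta p_n}P_n-e^{-\Delta p}P)/\eps_n$ converge in $\ell^\infty(\cH)$, and up to $o(1)$ they are a bounded linear function of $\xi_n$. The last two displays give
\[
d_n(x)=\eps_n\int\eta_n[h_{x,y}]\,e^{\theta y}\,dF_n(y)+e^{-\Delta p}P\big[d_n(x+X);I\le x\big].
\]
The operator acting on $d_n$ has norm at most $e^{-\Delta p}<1$, so $\|d_n\|_\infty=O(\eps_n)$. By \eqref{mom} and \eqref{hid}, replacing $F_n$ by $F$ changes the integral by at most $C\|\eta_n-\eta_j\|_\cH+\|\eta_j\|_{TV}\|d_n\|_\infty$, for any $j$. This change is therefore $o(1)$, and solving the equation yields the required expansion of $d_n$. As $V_n$ is monotone, it is regular on $[0,T)$.

On $[0,T)$ we have $\|f_0*\dots*f_j\|_\infty\le(T^j/j!)\prod_i\|f_i\|_\infty$. Hence $(z,f)\mapsto\sum_jz^jf^{*(j+1)}$ is an everywhere convergent power series for the supremum norm, which gives the expansion of $W_n^{(q)}$. The variation bound follows from $W_n^{(q)}=V_n+(q-p_n)\int_0^{\cdot}W_n^{(q)}\star V_n(x)\,dx$.
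\end{proof}

\begin{lemma}\label{lemw}
Let $0<\delta<T$. The functions $w_n^{(q)}$ are regular on $[\delta,T)$ with limit $w^{(q)}$, uniformly for $q$ in compact sets. The sequence $v_n$ is regular with limit $v=w^{(p)}\one_{[\delta,T)}$.
\end{lemma}

\begin{proof}
All statements refer to $r\in[\delta,T]$. By Lemma \ref{eig} and compactness there is $\eta>0$ such that $\partial_qW^{(q)}(r)\ge2\eta$ for $|q-q_r|\le\eta$. Also, $W^{(q)}(r)$ is bounded below by a positive constant for $q_r+\eta\le q\le p+1$. By Lemma \ref{lemW} and Cauchy's estimates, $W_n^{(q)}(r)$ and $\partial_qW_n^{(q)}(r)$ converge uniformly for bounded $q$. For $q\ge p_n$ we have $W_n^{(q)}(r)\ge V_n(r)>0$. Hence $q_{n,r}$ exists and is the only zero in $[q_r-\eta,q_r+\eta]$, and $\partial_qW_n^{(q)}(r)\ge\eta$ on this interval. The mean value theorem gives, uniformly in $r$,
\[
q_{n,r}-q_r=-\frac{W_n^{(q_r)}(r)-W^{(q_r)}(r)}{f_r*f_r(r)}+o(\eps_n).
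\]
Take a circle in $\mathbb C$ that encloses $p$ and all $q_r$ at distance at least one. If $|s-r|$ is below a threshold independent of $n$, then $|q_{n,r}-q_s|\le\eta$, and Cauchy's formula gives
\[
\eta\,|q_{n,s}-q_{n,r}|\le\big|W_n^{(q_{n,r})}(s)-W_n^{(q_{n,r})}(r)\big|\le C\oint\big|W_n^{(z)}(s)-W_n^{(z)}(r)\big|\,|dz| .
\]
Thus $r\mapsto q_{n,r}$ is right-continuous with uniformly bounded variation, and so it is regular on $[\delta,T)$. The same holds for $(z-q_{n,r})^{-1}$, uniformly for $z$ on the circle.

The function $H_n(q,z;\cdot)$ in \eqref{Hn} is entire in $(q,z)$. By Lemma \ref{calc} it is regular on $[0,T)$, locally uniformly in $(q,z)$. The regularity of $w_n^{(q)}$ now follows from
\[
w_n^{(q)}(r)=\frac1{2\pi i}\oint\frac{H_n(q,z;r)}{z-q_{n,r}}\,dz,
\]
and its limit is $w^{(q)}$ by Theorem \ref{ident}. Cauchy's formula in $q$, evaluated at $p_n$, gives the claim for $v_n$.
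\end{proof}

\subsection{The inversion on a bounded interval}

From now on $L$ has finite variation.

\begin{lemma}\label{lemN}
The function $\Lambda_n$ is regular on $[0,T)$ with limit $\Lambda$, and $\hat N_n$ is regular on $[\zeta,T)$ with limit $N$.
\end{lemma}

\begin{proof}
All measures are restricted to $[0,T)$. We write $|\mu|$ for the total variation norm and $\|\mu\|_K=\sup_x|\mu([0,x])|$, so that $\|\mu\mu'\|_K\le\|\mu\|_K|\mu'|$. Let $\pi=dV=dU+v\,dx$. Then $\pi\lambda=\delta_0$.

\smallskip\noindent\textit{The preliminary estimator.}
The function $\log U_n$ is nondecreasing and right-continuous. Its least concave majorant on $[0,\delta]$ is therefore continuous and nondecreasing. Since $\log U$ is concave, $\log U+\|\log U_n-\log U\|_\infty$ is a concave majorant of $\log U_n$. This is the argument of Marshall (1970), and it gives $\|\tilde U_n-U\|_\infty=O(\eps_n)$.

The right derivative $s_n$ of $\log\tilde U_n$ is nonnegative and nonincreasing. By concavity it converges almost everywhere to the derivative of $\log U$, and by Scheff\'e's lemma it converges in $L^1(0,\delta)$. Put
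\[
e_n^0=d(\tilde U_n-U),\qquad e_n^1=(v_n-v)\,dx,\qquad e_n=e_n^0+e_n^1=\tilde\pi_n-\pi .
\]
Then
\begin{equation}\label{errs}
\|e_n^0\|_K=O(\eps_n),\qquad|e_n^0|\to0,\qquad\|v_n-v\|_\infty=O(\eps_n).
\end{equation}
In a Banach algebra the invertible elements form an open set on which inversion is continuous. So $\tilde\lambda_n$ exists and $|\tilde\lambda_n-\lambda|\to0$.

\smallskip\noindent\textit{Localisation.}
We show that the singularity of $\tilde\lambda_n$ stays at the origin. As in the pseudo-locality argument of Nickl and Rei\ss\ (2012), this is done by multiplying with $x$. Call a sequence of measures $\beta_n$ \emph{tame} if $|\beta_n|$ is bounded and the measures $x\beta_n(dx)$ have densities bounded in $BV$. Such $\beta_n$ have densities on $(0,T)$ whose restrictions to $[\delta,T)$ are bounded in $BV$.

By monotonicity of $s_n$, the variation of $xs_n(x)$ on $(0,\delta)$ is at most $2\int_0^\delta s_n$. Hence $\tilde\pi_n$ is tame, and so is $\pi$. The rules
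\[
x(\beta\beta')=(x\beta)\beta'+\beta(x\beta'),\qquad x\tilde\lambda_n=-(x\tilde\pi_n)\tilde\lambda_n^2
\]
show that $\tilde\lambda_n$, $\lambda$ and all products of these are tame.

Let $\beta_n$ be tame with densities $b_n$, let $\mu$ be carried by $[0,2\delta]$, and let $g\in BV$. On $[3\delta,T)$ the density of $\beta_n\mu$ is $(b_n\one_{[\delta,T)})\star\mu([0,\cdot])$. Consequently
\begin{equation}\label{loc}
\text{the density of }\beta_n(\mu+g\,dx)\text{ on }[3\delta,T)\text{ is bounded by }C(\|\mu\|_K+\|g\|_\infty).
\end{equation}
The same representation shows that the density of $\hat\lambda_n$ on $[3\delta,T)$ is bounded in $BV$. Clearly $|\hat\lambda_n|$ is bounded too.

\smallskip\noindent\textit{The remainder term.}
Since $\tilde\lambda_n-\lambda=-\lambda\tilde\lambda_ne_n$, we have the exact decomposition
\begin{equation}\label{newton}
\lambda-\hat\lambda_n=\tilde\lambda_n^2(\hat\pi_n-\pi)+\lambda\tilde\lambda_n^2e_n^2 .
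\end{equation}
Write $e_n^2=(e_n^0)^2+(2e_n^0+e_n^1)e_n^1$. By \eqref{errs} the first summand has $K$-norm $o(\eps_n)$, and it is carried by $[0,2\delta]$. The second has a density that is uniformly $o(\eps_n)$. So the last term in \eqref{newton} is $o(\eps_n)$ in the $K$-norm, and by \eqref{loc} its density on $[3\delta,T)$ is uniformly $o(\eps_n)$.

\smallskip\noindent\textit{The main term.}
As $\|\hat\pi_n-\pi\|_K=O(\eps_n)$, we obtain $\|\lambda-\hat\lambda_n-\lambda^2(\hat\pi_n-\pi)\|_K=o(\eps_n)$. This proves the claim for $\Lambda_n$.

Let $\Gamma_n$ be the distribution function of $\tilde\lambda_n^2$, and let $\gamma_n$ be its density multiplied by $\one_{[2\delta,T)}$. Both are bounded in $BV$, and $\Gamma_n\to\Gamma$ uniformly. Next, $\lambda^2-\tilde\lambda_n^2=\beta_ne_n$ with the tame sequence $\beta_n=\lambda\tilde\lambda_n(\lambda+\tilde\lambda_n)$. Since $e_n^0$ is carried by $[0,\delta]$, it follows that $\|\gamma_n-\gamma\|_\infty\le C|e_n^0|+C\|v_n-v\|_\infty\to0$. On $[3\delta,T)$ the density of $\tilde\lambda_n^2(\hat\pi_n-\pi)$ is $\gamma_n\star(U_n-U)+\Gamma_n\star(v_n-v)$. By Lemma \ref{calc}(a) and \eqref{lambda} we conclude that, uniformly on $[\zeta,T)$,
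\[
\hat N_n-N=\gamma\star(U_n-U)+\Gamma\star(v_n-v)-(p_n-p)+o(\eps_n).
\]
Lemmas \ref{lemW} and \ref{lemw} complete the proof.
\end{proof}

\subsection{The tail}\label{tail}

\begin{lemma}\label{lema}
The third condition in \eqref{const} holds for all $a<c\Delta$ sufficiently close to $c\Delta$.
\end{lemma}

\begin{proof}
By \eqref{dual} and irregularity, $\Pr(M_s=L_s)=\Pr(I_s=0)\to1$ as $s\downarrow0$. Choose $a$ so that this probability is at least $2/3$ for $s\le\Delta-a/c$. The first passage above a level $x\ge a$ happens after time $a/c$. The strong Markov property thus gives $\Pr(M>x,M=X)\ge\frac23\Pr(M>x)$. For $x<c\Delta$ the last probability is positive, because $0$ lies in the support of $S_\Delta$. Integrate against $\chi'(x)\,dx$ and apply \eqref{dual}.
\end{proof}

Define $k(x)=\int_{[0,\delta]}(N(x-y)+p)\,dV(y)$ for $x\ge\delta$, and $k(x)=0$ for $x<\delta$. This function is right-continuous, and nonincreasing on $[\delta,\infty)$. From $\lambda*dV=\delta_0$ we get
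\begin{equation}\label{kid}
\lambda*dU=\delta_0-k\,dx\ \text{ on }[0,\infty),\qquad k=v\star\Lambda\ \text{ on }[0,T).
\end{equation}
In particular $k\in BV$. The next proposition is the commutation identity mentioned in the introduction.

\begin{proposition}\label{comm}
For all $r\ge T$,
\[
\cR_P[\chi,k](r)+\cR_P[\chi'\star\Lambda,U](r)=c\,V(\delta)\,P[\chi'(J);I=0].
\]
\end{proposition}

\begin{proof}
The generator of $L$ is $Af(x)=cf'(x)+\int(f(x-y)-f(x))\,\nu(dy)$. For $f\in C^1(\R)$ vanishing on a left half-line, Fubini's theorem gives $(A-p)f=\lambda*f'$. We compute
\[
\Xi(t)=\E\big[U(r-I_t)\chi(J_t);R_t\le r\big],\qquad t<r/c,
\]
in two ways. Note that $\Delta<r/c$ and that $L$ cannot rise by $r$ before time $r/c$.

First, on an interval where $J_s>0$, the minimum is constant, and the range grows only at new maxima, where $R_s=J_s<r$. So $I_s$ and $\one\{R_s\le r\}$ are constant on such an interval, and hence so is $G_s=U(r-I_s)\one\{R_s\le r\}$. Since $\chi$ vanishes on $(-\infty,a]$, we have $G_t\chi(J_t)=\int_0^tG_{s-}\,d\chi(J_s)$. For the same reason $\chi(J_t)-\int_0^tA\chi(J_s)\,ds$ is a martingale. Thus
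\begin{equation}\label{fwd}
\Xi(t)=\int_0^t\E\big[U(r-I_s)A\chi(J_s);R_s\le r\big]\,ds .
\end{equation}

Second, let $D_s=M_s-L_s$ and $\sigma=\inf\{s:D_s>r\}$. By the strong Markov property and the irregularity of $0$ for $(-\infty,0)$, we have $D_\sigma>r$ almost surely on $\{\sigma<\infty\}$. Before time $r/c$ a range above $r$ can only come from a fall, so $\{R_t\le r\}=\{\sigma>t\}$ almost surely. By \eqref{dual},
\[
\Xi(t)=\E\big[U(r-D_{t\wedge\sigma})\chi(M_{t\wedge\sigma})\big].
\]
Let $U_\eps(x)=\int U(x+y)K_\eps(y)\,dy$ for $x\in\R$, where $K_\eps$ is a smooth probability density supported in $(0,\eps)$. Then $U_\eps(r)=V(\delta)$ and $U_\eps'(r)=0$. By \eqref{kid}, $(A-p)U_\eps(x)=-\int k(x+y)K_\eps(y)\,dy$ for $x\ge0$. Recall that $dM_s=c\one\{D_s=0\}\,ds$. The change of variables formula and the compensation formula show that
\[
U_\eps(r-D_t)\chi(M_t)-\int_0^t\Big(AU_\eps(r-D_s)\chi(M_s)+cV(\delta)\chi'(M_s)\one\{D_s=0\}\Big)ds
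\]
is a martingale. Stop it at $\sigma$ and let $\eps\to0$. By right continuity, $U_\eps\to U$ on $\R$ and $AU_\eps\to pU-k$ on $[0,\infty)$, in both cases boundedly. Using \eqref{dual} again,
\begin{equation}\label{bwd}
\Xi(t)=\int_0^t\E\Big[(pU-k)(r-I_s)\chi(J_s)+cV(\delta)\chi'(J_s)\one\{I_s=0\};\,R_s\le r\Big]ds .
\end{equation}

Almost surely $L$ is continuous at $\Delta$ and $J_\Delta>0$. Then $I_s$ and $\one\{R_s\le r\}$ are constant near $s=\Delta$. So the integrands in \eqref{fwd} and \eqref{bwd} are continuous at $\Delta$, and therefore equal there. It remains to note that $(A-p)\chi=\chi'\star\Lambda$ and that $I=0$ implies $R\le c\Delta<r$.
\end{proof}

\begin{lemma}\label{lemall}
The sequence $\hat N_n$ is regular on $[\zeta,\infty)$, and $\hat N_n=N$ when $P_n=P$.
\end{lemma}

\begin{proof}
Together with the prescribed values below $T$, each of \eqref{eqk} and \eqref{eqN} has the form $f_n=g_n+\cK_nf_n$. In the first case $f_n=k_n$, and in the second $f_n=(\hat N_n+p_n)\one_{[\zeta,\infty)}$. The respective operators are
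\[
\cK_nf=-\frac{\one_{[T,\infty)}}{m_n}\,\cR_{P_n^+}[\chi,f]\qquad\text{and}\qquad
\cK_nf=-\one_{[T,\infty)}\cdot\Big(f\star\Big(\frac{U_n}{V_n(0)}-\one_{[0,\infty)}\Big)\Big).
\]
Both are mixtures of maps $f\mapsto-f(\cdot-x)\one_{[y,\infty)}$ with $x\ge0$, which increase neither the supremum norm nor the $BV$-norm. The total weights are $P_n[\chi(J);I>0]/m_n$ and $V_n(\delta)/V_n(0)-1$. By \eqref{const} they converge to limits below one. Hence each equation has a unique bounded solution, and $\|f_n\|_{BV}\le C\|g_n\|_{BV}$. When $P_n=P$, the solutions are $k$ and $(N+p)\one_{[\zeta,\infty)}$, by Proposition \ref{comm} and the definition of $k$.

Suppose that $g_n$ is regular. We have
\[
(\mathrm{Id}-\cK)(f_n-f)=(g_n-g)+(\cK_n-\cK)f+(\cK_n-\cK)(f_n-f).
\]
By Lemma \ref{calc}(a) the right-hand side is $O(\eps_n)$, and so is $f_n-f$. The same lemma then shows that the last term is $o(\eps_n)$. Since $\cK_nf$ is regular by Lemma \ref{calc}(b), so is $f_n$.

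In the first equation $g_n$ is regular by Lemmas \ref{calc}--\ref{lemN}. Hence $k_n$ is regular. This in turn makes $g_n$ regular in the second equation.
\end{proof}

\subsection{The limit theorems}

\begin{proof}[Proof of Theorems \ref{main} and \ref{scale} and of Corollary \ref{boot}]
Let $\Phi$ be the map that sends a probability measure to the result of Steps 1--4. By Lemma \ref{lemall}, $\Phi(P)=N$, and $\Phi$ is Hadamard differentiable at $P$ as a map from a subset of $\ell^\infty(\cH)$ to $\ell^\infty([\zeta,\infty))$. Its derivative $\Psi$ extends continuously to the closed linear span $\mathbb D_0$ of the differences $Q-P$.

Let $P_n$ be the empirical measure again. Then $\sqrt n(P_n-P)$ converges in law to a tight $P$-Brownian bridge $\G_P$, which lies in $\mathbb D_0$ by the portmanteau theorem. The delta method (van der Vaart and Wellner 1996, Theorem 3.9.4) gives the convergence in Theorem \ref{main} with $\G=\Psi\G_P$. Theorem \ref{scale} follows in the same way from Lemmas \ref{lemW} and \ref{lemw}, applied with a larger $T$.

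For the variance bound, fix $t\ge\zeta$ and let $P^s$ correspond to the L\'evy measure $(1+s\one_{(t,\infty)})\nu$. On path space the likelihood ratio is $(1+s)^Ze^{-s\Delta N(t)}$, where $Z$ counts the jumps of $S$ larger than $t$ up to time $\Delta$. It is differentiable in $L^2$ at $s=0$. Hence $(P^s-P)/s\to\xi$ in $\ell^\infty(\cH)$ as $s\downarrow0$, where $\xi[h]=\E[h\,(Z-\Delta N(t))]$. The element $\xi$ belongs to the reproducing kernel Hilbert space of $\G_P$, with squared norm at most $\operatorname{Var}Z=\Delta N(t)$. The constants $\theta,\delta,T,a$ remain admissible for $P^s$ when $s$ is small. So $\Phi(P^s)(t)=(1+s)N(t)$, and therefore
\[
N(t)^2=(\Psi\xi)(t)^2\le\Delta N(t)\,\E\,\G(t)^2 .
\]

Consistency of the bootstrap follows from Theorems 3.6.1 and 3.9.11 in van der Vaart and Wellner (1996). If $N(\zeta)>0$, then $\G$ is not degenerate. The norm of a nondegenerate tight centred Gaussian variable has a continuous distribution function, strictly increasing on $[0,\infty)$. Hence $\sqrt n\,b_n$ converges in probability to the $(1-\alpha)$-quantile of $\|\G\|_\infty$, and the coverage statement follows.
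\end{proof}

\subsection{One extreme is not enough}

\begin{proof}[Proof of Proposition \ref{lower}]
By \eqref{dual} it suffices to treat $(I,X)$. Let $\mathcal G$ be the complete metric space of nonnegative functions in $L^1(0,\infty)$. Write $P_g$ for the law of $(I,X)$ and $N_g$ for the tail function under $\nu_0+g\,dx$. Coupling the jumps shows that $g\mapsto P_g$ is continuous in total variation. By Fatou's lemma the sets
\[
\mathcal G_j=\big\{g\in\mathcal G:\ P_g^{\otimes n}(a_n|T_n-N_g(t)|>j)\le1/4\text{ for all }n\big\},\qquad j\in\mathbb N,
\]
are closed. If the assertion fails, they cover $\mathcal G$. By Baire's theorem some $\mathcal G_j$ then contains a ball, say with centre $g$ and radius $2b$. For $0<\eps<t$ this ball contains
\[
g_\eps^+=g+(b/\eps)\one_{(t,t+\eps)}\qquad\text{and}\qquad g_\eps^-=g+(b/\eps)\one_{(t-\eps,t)},
\]
whose values of $N(t)$ differ by $b$. Fix $n$ with $a_nb>2j$. By the definition of $\mathcal G_j$, the laws of the sample under $g_\eps^+$ and $g_\eps^-$ differ by at least $1/2$ on some event, for every $\eps$. We obtain a contradiction by showing that $P_{g_\eps^+}$ and $P_{g_\eps^-}$ have the same limit in total variation as $\eps\to0$.

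Both processes arise from the one with parameter $g$ by adding jumps at rate $b$. Condition on the times $0<s_1<\dots<s_m<\Delta$ of these jumps. By dominated convergence it suffices to show that the law of $(I,X)$ is continuous in total variation in their sizes $(y_1,\dots,y_m)$ at $(t,\dots,t)$. We change one size $y_l$ at a time, keeping the earlier ones equal to $t$. Let $-I'$ be the infimum of the path on $[0,s_l)$, and let $X'$ be its left limit at $s_l$. Then $(I,X)$ is a function of $(I',X'-y_l)$ and of the independent increments after $s_l$. So it is enough that the law of $(I',X'-y)$ is continuous in $y$.

By time reversal and the regularity of $0$ for $(0,\infty)$, we have $X'>-I'$ almost surely. Hence, with probability tending to one as $\eta\to0$, $-I'$ equals the infimum $-I''$ over $[0,s_l-\eta]$. The variable $X'$ is the sum of the value at $s_l-\eta$ and an independent increment. This increment has a density, because the L\'evy measure is infinite and absolutely continuous (Sato 1999, Theorem 27.7). Since translation is continuous in $L^1$, the law of $(I'',X'-y)$ is continuous in $y$. Letting $\eta\to0$ completes the proof.
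\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.
\item Bertoin, J. (1997). Exponential decay and ergodicity of completely asymmetric L\'evy processes in a finite interval. \emph{Ann. Appl. Probab.} 7, 156--169.
\item Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.
\item Christensen, K. and Podolskij, M. (2012). Asymptotic theory of range-based multipower variation. \emph{J. Financial Econometrics} 10, 417--456.
\item Coca, A. J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170, 475--523.
\item Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). \emph{Scand. J. Statist.} 16, 97--128.
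\item Gobet, E., Hoffmann, M. and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32, 2223--2253.
\item Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.
\item Irie, H. and Shimizu, Y. (2024). Approximation and estimation of scale functions for spectrally negative L\'evy processes. arXiv:2402.13599.
\item Kuznetsov, A., Kyprianou, A. E. and Rivero, V. (2012). The theory of scale functions for spectrally negative L\'evy processes. In \emph{L\'evy Matters II}, Lecture Notes in Math. 2061, 97--186. Springer.
\item Kyprianou, A. E. (2014). \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.
\item Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In \emph{Nonparametric Techniques in Statistical Inference} (M. L. Puri, ed.), 174--176. Cambridge University Press.
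\item Neumann, M. H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
\item Nickl, R. and Rei\ss, M. (2012). A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263, 3306--3332.
\item Nickl, R., Rei\ss, M., S\"ohl, J. and Trabs, M. (2016). High-frequency Donsker theorems for L\'evy measures. \emph{Probab. Theory Related Fields} 164, 61--108.
\item Pitts, S. M. (1994). Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue. \emph{Ann. Statist.} 22, 1428--1446.
\item Rogers, L. C. G. and Satchell, S. E. (1991). Estimating variance from high, low and closing prices. \emph{Ann. Appl. Probab.} 1, 504--512.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 51, 1620--1650.
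\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\end{document}
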